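\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\title{Global universal approximation in Fr\'echet spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\NN}{\mathcal N}
\newcommand{\Act}{\mathcal A}
\newcommand{\Cub}{C_{ub}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\begin{abstract}
Benth, Detering and Galimberti showed that neural networks with an activation function $\sigma:\X\to\X$ approximate continuous functions on compact subsets of a Fr\'echet space $\X$. They asked for a global version, in the supremum norm over all of $\X$. We prove one for separable infinite dimensional Hilbert spaces and for a class of Fr\'echet spaces that includes $L^p$, $W^{k,p}$ and $C^k$, with $p$ and $k$ finite. Among the bounded uniformly continuous activation functions, we characterise those whose networks are dense in the bounded uniformly continuous functions, and we show that they form an open and dense set. For each of them the error decays exponentially in the number of neurons. Approximation results for nonlinear operators and for arbitrary separable infinite dimensional Fr\'echet spaces are also given. Uniform continuity of the target cannot be dropped: there is no nonzero Fr\'echet space and no continuous activation function for which networks, even of arbitrary depth, approximate all bounded continuous functions.
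\end{abstract}
\maketitle

\section{Introduction}
In its classical form, see Cybenko \cite{Cybenko} and Leshno {\it et al.} \cite{Leshno}, the universal approximation theorem controls the error of a neural network on a compact subset of $\R^n$. Benth, Detering and Galimberti \cite{BDG} carried this theorem over to a real Fr\'echet space $\X$. Their {\em activation function} is a continuous map $\sigma:\X\to\X$, their {\em neurons} are the functions
$$\NN_{\ell,A,b}(x)=\langle\ell,\sigma(Ax+b)\rangle,\qquad \ell\in\X',\ A\in\mathcal L(\X),\ b\in\X,$$
and their networks form the linear span $\mathfrak N(\sigma)$ of the neurons. They say that $\sigma$ has the {\em separating property} if there is a nonzero $\psi\in\X'$ such that, as $\lambda\to\infty$, $\sigma(\lambda x)$ tends to fixed vectors $u_+$, $u_-$ or $u_0$ according as $\psi(x)$ is positive, negative or zero, where one of $u_+,u_-$ is outside the span of the other two vectors. Their main result \cite[Thms. 2.3 and 2.8]{BDG} states that if $\sigma$ has this property and its range is von Neumann-bounded, then $\mathfrak N(\sigma)$ is dense in $C(\X;\R)$ for uniform convergence on compact sets.

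In infinite dimensions compact sets have empty interior, so this gives no error bound on any ball, however small. In \cite[Remark 2.2]{BDG} the authors pose the problem of a global theorem, in the norm $\norm f_\infty=\sup_{x\in\X}\abs{f(x)}$ of the space $C_b(\X)$ of bounded continuous functions, and ask which conditions on $\sigma$ would give it. This problem is the subject of the present paper.

For the whole of $C_b(\X)$ the answer is negative. We prove that no continuous activation function on any nonzero Fr\'echet space gives density, whatever the number of layers. The situation is very different for the space $\Cub(\X)$ of bounded uniformly continuous functions. Call $\sigma$ {\em globally universal} if every $f\in\Cub(\X)$ is a limit of elements of $\mathfrak N(\sigma)$, uniformly on $\X$. By the Stone--Weierstrass theorem, this implies the conclusion of \cite{BDG}. If $\sigma$ is bounded and uniformly continuous, then $\mathfrak N(\sigma)\subset\Cub(\X)$, so no larger class of targets is possible. For such activation functions, on separable infinite dimensional Hilbert spaces and on many other classical spaces, we show the following.
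\begin{itemize}
\item There are two fixed sets $\Omega_+,\Omega_-\subset\X$ such that $\sigma$ is globally universal if and only if some network is at least $1$ on $\Omega_+$ and at most $-1$ on $\Omega_-$.
\item In that case $M$ neurons achieve the error $Ce^{-cM}\norm f_\infty$ on all of $\X$, with constants independent of $f\in\Cub(\X)$.
\item The globally universal activation functions form an open and dense set. Any activation function can be moved into this set by an arbitrarily small change on a thin slab, which preserves Lipschitz continuity and the separating property.
\end{itemize}
Some assumption on $\X$ is needed, since we also show that a nuclear space has no globally universal activation function that is bounded and uniformly continuous. A merely continuous one, however, exists on every separable infinite dimensional Fr\'echet space.

These results concern expressive power. Our rates count neurons, whose operators $A$ have infinite rank in general, and not real parameters. This is unavoidable: a function of finitely many linear functionals is constant on a subspace of finite codimension, so on an infinite dimensional Banach space its distance from $\min(1,\norm x)$ is at least $1/2$.

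{\bf Related literature:} Approximation on compact sets has been extended to quasi-Polish spaces by Galimberti \cite{Gal1}. For scalar activation functions, see Ismailov \cite{Ismailov} on locally convex spaces and Sonoda {\it et al.} \cite{Sonoda} for a constructive theory on Hilbert spaces. The global results in infinite dimensions that we know of use norms weaker than $\norm\cdot_\infty$. Galimberti \cite{Gal2} proves density of $\mathfrak N(\sigma)$ in $L^p(\mu)$ for $p<\infty$ and Radon probability measures $\mu$. Cuchiero, Schmocker and Teichmann \cite{CST} and Schmocker and Teichmann \cite{ST} divide the error by a weight function with compact sublevel sets. The closest work in the unweighted supremum norm is that of van Nuland \cite{vN} on $\R^n$. He shows that functions vanishing at infinity can be approximated and, for scalar activation functions with finite limits at $\pm\infty$, identifies the closure of the deep networks as a proper subalgebra of $\Cub(\R^n)$. The failure of architectures with finite dimensional linear encoders on non-compact sets is discussed by Schwab, Westermann and Zech \cite{SWZ}.

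We borrow several ideas. Storing a countable family of functions in the activation function goes back to Maiorov and Pinkus \cite{MP}. Since $\Cub(\X)$ is not separable, we store instead a countable tree of partial descriptions and let the operator $A$ select a branch. Placing copies of Banach spaces along the branches of a tree is a device from the theory of universal bases, see Schechtman \cite{Schechtman}. The passage from separation to approximation is the iteration in the usual proof of the Tietze extension theorem. Our result on $C_b(\X)$ uses well-founded trees, a standard tool of descriptive set theory (see Kechris \cite{Kechris}).

The paper is organised as follows. Section~\ref{sec:main} contains the main results, Theorems~\ref{thm:char} and~\ref{thm:dense}, together with examples. Section~\ref{sec:codomain} treats vector valued targets. In Section~\ref{sec:spaces} we examine spaces not covered by the main results. Section~\ref{sec:deep} deals with multi-layer networks and, in Theorem~\ref{thm:Cb}, with the space $C_b(\X)$.

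\section{A global approximation result}\label{sec:main}

Throughout, $\X\neq\{0\}$ is a real Fr\'echet space with an increasing sequence of seminorms $(p_k)_{k\in\N}$ defining its topology, and with a compatible translation invariant metric. Affine maps are always continuous. An embedding is a linear isomorphism onto a closed subspace.

Let $\Act(\X)$ be the space of uniformly continuous maps $\sigma:\X\to\X$ such that $\sup_x p_k(\sigma(x))<\infty$ for every $k$. With these suprema as seminorms, $\Act(\X)$ is a Fr\'echet space. As in \cite{BDG}, we call $\sigma$ Lipschitz if for every sufficiently large $k$ there is $C_k$ with $p_k(\sigma(x)-\sigma(y))\le C_kp_k(x-y)$ for all $x,y$. Note that if $\NN\in\mathfrak N(\sigma)$ and $T:\X\to\X$ is affine, then $\NN\circ T$ is a network with the same number of neurons.

Let $\Delta=\{0,1\}^\N$ carry the product topology and the fair coin measure.

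\begin{definition}
A {\em model space} is one of the Banach spaces $c_0$, $\ell^p$, $L^p(\Delta)$, $C(\Delta)$, where $1\le p<\infty$. We call $\X$ {\em admissible} if there is a model space $Z$ such that $Z$ embeds into $\X$ and $\X$ embeds into the product $Z^\N$.
\end{definition}

\begin{example}
Model spaces and their countable powers are admissible. In particular, so is every separable infinite dimensional Hilbert space. By the Banach--Mazur theorem every separable Banach space embeds isometrically into $C(\Delta)$ and into $C[0,1]$. Hence every separable Fr\'echet space that contains a copy of $C[0,1]$ is admissible.

Let $U\subset\R^m$ be open and nonempty, let $k\ge0$ be an integer and let $1\le p<\infty$. Then $W^{k,p}(U)$, $W^{k,p}_{loc}(U)$ and $C^k(U)$ are admissible. Indeed, listing the derivatives on an exhausting sequence of subsets, or on $U$ itself, embeds the Sobolev spaces into $L^p(\Delta)^\N$. For the other embedding we may assume $[0,1]^m\subset U$ and take $\chi\in C_c^\infty(U)$ equal to $1$ near this cube. Extend $u\in L^p[0,1]$ to $\R$ by zero, or $u\in C[0,1]$ by constants, and let $I^ku$ be its $k$-fold primitive based at $0$. The map sending $u$ to $\xi\mapsto\chi(\xi)(I^ku)(\xi_1)$ is an embedding, since $\partial_1^k$ recovers $u$ on the cube. The same argument applies to $C^k([0,1]^m)$.
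\end{example}

Our first main result characterises global universality. Condition (i) is a global counterpart of the separating property, in which the sets $\Omega_\pm$ replace the two half-spaces.

\begin{theorem}\label{thm:char}
Let $\X$ be admissible. There exist sets $\Omega_+,\Omega_-\subset\X$ such that for every $\sigma\in\Act(\X)$ the following are equivalent.
\begin{enumerate}
\item[(i)] Some $\NN_0\in\mathfrak N(\sigma)$ satisfies $\NN_0\ge1$ on $\Omega_+$ and $\NN_0\le-1$ on $\Omega_-$.
\item[(ii)] The closure of $\mathfrak N(\sigma)$ in the norm $\norm\cdot_\infty$ is $\Cub(\X)$.
\item[(iii)] There are $C,c>0$ such that for all $f\in\Cub(\X)$ and $M\in\N$, some $\NN\in\mathfrak N(\sigma)$ with at most $M$ neurons satisfies
$$\sup_{x\in\X}\abs{f(x)-\NN(x)}\le Ce^{-cM}\norm f_\infty.$$
\item[(iv)] There are $\NN_1\in\mathfrak N(\sigma)$ and $\theta\in(0,1)$ such that every $f\in\Cub(\X)$ has a representation
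$$f=\norm f_\infty\sum_{n=0}^\infty\theta^n\,\NN_1\circ T_n$$
with affine maps $T_n:\X\to\X$.
\end{enumerate}
\end{theorem}

The second main result says that these conditions are typical.

\begin{theorem}\label{thm:dense}
Let $\X$ be admissible.
\begin{enumerate}
\item[(a)] The globally universal elements of $\Act(\X)$ form an open and dense set.
\item[(b)] There is a nonzero $\psi\in\X'$ such that every $\sigma_0\in\Act(\X)$ is the limit, as $h\downarrow0$, of globally universal $\sigma_h\in\Act(\X)$ that agree with $\sigma_0$ outside the slab $\{1<\psi<1+2h\}$. If $\sigma_0$ is Lipschitz, so is $\sigma_h$. If $\sigma_0$ has the separating property, so does $\sigma_h$.
\item[(c)] For all $\sigma$ in a dense $G_\delta$ subset of $\Act(\X)$, the networks with two neurons are already dense in $\Cub(\X)$.
\end{enumerate}
\end{theorem}

Both theorems rest on the construction of one Lipschitz function whose compositions with affine maps come close to every element of the unit ball of $\Cub(\X)$. We prepare it with two lemmas.

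By a sum of countably many copies of a model space $Z$ we mean the $\ell^p$-sum if $Z$ is $\ell^p$ or $L^p(\Delta)$, and the $c_0$-sum otherwise. Such a sum embeds isometrically into $Z$, and its norm dominates the norm of each component.

The first lemma provides a continuum of affine maps, any two of which stay apart except near a compact set.

\begin{lemma}\label{lem:branch}
Let $Z$ be a model space. There are nonempty compact sets $K_n\subset Z$, $n\in\N$, and affine maps $T_\alpha:Z\to Z$, $\alpha\in\N^\N$, such that whenever $r:=\norm{T_\alpha x-T_\beta y}<1$, we have
\begin{equation}\label{eq:branch}
\norm{x-y}\le r\qquad\text{and}\qquad\inf\{\dist(x,K_n);\ n\in\N,\ \alpha_n=\beta_n\}\le r.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathbb T$ be the countable set of nonempty finite sequences in $\N$. The {\em branch} of $\alpha$ consists of the sequences $\alpha|k=(\alpha_1,\dots,\alpha_k)$, $k\in\N$. Let $\widetilde Z$ be the isometric copy of $Z$ obtained on replacing the index set $\N$ by $\mathbb T$. We define finite dimensional subspaces $Z_n\subset Z$ and linear maps $J_\alpha:Z\to\widetilde Z$ and $Q_\alpha:\widetilde Z\to Z$ of norm one.

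If $Z$ is $c_0$ or $\ell^p$, put
$$Z_n=\Span\{e_1,\dots,e_n\},\qquad J_\alpha e_k=e_{\alpha|k},\qquad (Q_\alpha u)_k=u_{\alpha|k}.$$
If $Z$ is $L^p(\Delta)$ or $C(\Delta)$, let $Z_n$ consist of the functions of the first $n$ coordinates, and put
$$(J_\alpha x)(\omega)=x(\omega_{\alpha|1},\omega_{\alpha|2},\dots),\qquad\omega\in\{0,1\}^{\mathbb T}.$$
Here $Q_\alpha u$ is obtained by integrating out all variables $\omega_t$ with $t$ off the branch of $\alpha$, and regarding $\omega_{\alpha|k}$ as the $k$th coordinate of $\Delta$.

In all cases the $Z_n$ increase, their union is dense, and $Q_\alpha J_\alpha$ is the identity. If $\alpha|n=\beta|n$ and $\alpha_{n+1}\ne\beta_{n+1}$, the two branches share only their first $n$ elements, and therefore
\begin{equation}\label{eq:QJ}
Q_\alpha J_\beta(Z)\subset Z_n.
\end{equation}

Put $K_n=\{u\in Z_n;\ \norm u\le2^{n+2}\}$ and fix a unit vector $e\in Z$. Let $s_\alpha(\alpha|k)=2^{-k}$, and $s_\alpha(t)=0$ for $t\in\mathbb T$ off the branch of $\alpha$. Define
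$$T_\alpha x=\big(x,\ \alpha_1e,\ J_\alpha x,\ (s_\alpha(t)x)_{t\in\mathbb T}\big).$$
This is an affine map into a sum of countably many copies of $Z$, which we identify, once and for all, with a subspace of $Z$.

Suppose $r<1$. The first component gives $\norm{x-y}\le r$, and the second gives $\alpha_1=\beta_1$. If $\alpha=\beta$, the infimum in \eqref{eq:branch} is zero, because $\bigcup_nK_n$ is dense. Otherwise there is $n\ge1$ with $\alpha|n=\beta|n$ and $\alpha_{n+1}\ne\beta_{n+1}$. The component $t=\alpha|(n+1)$ gives $\norm x\le2^{n+1}$. By \eqref{eq:QJ} the vector $u=Q_\alpha J_\beta y$ lies in $Z_n$, and
$$\norm{x-u}=\norm{Q_\alpha(J_\alpha x-J_\beta y)}\le r.$$
Hence $u\in K_n$ and $\dist(x,K_n)\le r$.
\end{proof}

With Section~\ref{sec:codomain} in mind, we treat two cases at once. In the {\em scalar case}, $\X$ is admissible with model space $Z$, and $Y=\R$. In the {\em Hilbert case}, $\X=Z=Y=\ell^2$. Let $B$ be the closed unit ball of $Y$. In both cases, a Lipschitz map from a subset of $Z$ into $B$ extends to a map $Z\to B$ with the same Lipschitz constant. This follows from the extension theorems of McShane and Kirszbraun (see Benyamini and Lindenstrauss \cite[Ch. 1]{BL}), on composing with the nearest point projection onto $B$.

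\begin{lemma}\label{lem:ext}
Let $\delta,L>0$ and let $(u_i,y_i)_{i\in I}$ be a nonempty family in $Z\times B$ such that
$$\norm{y_i-y_j}\le\delta+L\norm{u_i-u_j},\qquad i,j\in I.$$
Then there is a $2L$-Lipschitz map $G:Z\to B$ with $\norm{G(u_i)-y_i}\le4\delta$ for all $i\in I$.
\end{lemma}
\begin{proof}
Let $I_0\subset I$ be maximal such that $\norm{u_i-u_j}\ge\delta/L$ for distinct $i,j\in I_0$. The map $u_j\mapsto y_j$, $j\in I_0$, is $2L$-Lipschitz. Let $G$ be an extension as above. For $i\in I$ there is $j\in I_0$ with $\norm{u_i-u_j}<\delta/L$. Then $\norm{G(u_i)-y_j}\le2\delta$ and $\norm{y_j-y_i}\le2\delta$.
\end{proof}

\begin{proposition}\label{prop:universal}
In both cases there is a nonzero $\psi\in\X'$ with the following property. For each $\varepsilon>0$ there is a map $g_\varepsilon:\X\to B$, Lipschitz with respect to a continuous seminorm, such that for every uniformly continuous $f:\X\to B$ some affine map $T:\X\to\ker\psi$ satisfies
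$$\sup_{x\in\X}\norm{g_\varepsilon(Tx)-f(x)}\le\varepsilon.$$
\end{proposition}
\begin{proof}
Put $\delta=\varepsilon/8$. We first work on $Z$. Each space $C(K_n;Y)$ is separable, so it has a dense sequence $(h_{n,i})_{i\in\N}$. For a $1$-Lipschitz map $F:Z\to B$, let $\alpha(F)_n$ be the least $i$ with $\sup_{K_n}\norm{F-h_{n,i}}\le\delta/2$. We claim that for any two such maps $F,F'$ and all $x,y\in Z$,
\begin{equation}\label{eq:compatible}
\norm{F(x)-F'(y)}\le\delta+3\norm{T_{\alpha(F)}x-T_{\alpha(F')}y}.
\end{equation}
Let $r$ be the norm on the right. If $r\ge1$ the claim holds, since the left side is at most $2$. Let $r<1$. Whenever $\alpha(F)_n=\alpha(F')_n$, the maps $F$ and $F'$ differ by at most $\delta$ on $K_n$, and so
$$\norm{F(x)-F'(y)}\le\delta+2\dist(x,K_n)+\norm{x-y}.$$
Now \eqref{eq:compatible} follows from \eqref{eq:branch}. Apply Lemma~\ref{lem:ext} to the family of all pairs $(T_{\alpha(F)}x,F(x))$. We obtain one $6$-Lipschitz map $G:Z\to B$ such that
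\begin{equation}\label{eq:G}
\norm{G\circ T_{\alpha(F)}-F}_\infty\le4\delta\qquad\text{for every $1$-Lipschitz }F:Z\to B.
\end{equation}

Next we move $G$ to $\X$. Since $Z$ is isomorphic to a proper closed subspace of itself, there is an embedding $\iota:Z\to\X$ that is not onto. By the Hahn--Banach theorem, $\iota(Z)\subset\ker\psi$ for some nonzero $\psi\in\X'$. These choices do not depend on $\varepsilon$. In the scalar case, take a continuous seminorm $q$ with $\norm u\le q(\iota u)$ for $u\in Z$, and put
$$g_\varepsilon(x)=\min\Big(1,\ \inf_{u\in Z}\big[G(u)+6q(x-\iota u)\big]\Big).$$
In the Hilbert case, let $\iota$ be the right shift and put $g_\varepsilon=G\circ\iota^*$. In both cases $g_\varepsilon$ maps into $B$, is Lipschitz as required, and satisfies $g_\varepsilon\circ\iota=G$.

Finally, let $f:\X\to B$ be uniformly continuous. Choose a continuous seminorm $q'$ such that $q'(x-y)\le1$ implies $\norm{f(x)-f(y)}\le\delta$. Since $\X$ embeds into $Z^\N$ and finite sums of copies of $Z$ embed into $Z$, there is a continuous linear map $R:\X\to Z$ with $\norm{Rx}\ge2\delta q'(x)$. Dividing the segment from $x$ to $y$ into $\lfloor q'(x-y)\rfloor+1$ equal parts gives
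$$\norm{f(x)-f(y)}\le\delta+\delta q'(x-y)\le\delta+\tfrac12\norm{Rx-Ry}.$$
By Lemma~\ref{lem:ext} there is a $1$-Lipschitz $F:Z\to B$ with $\norm{F\circ R-f}_\infty\le4\delta$. By \eqref{eq:G}, the map $T=\iota\circ T_{\alpha(F)}\circ R$ has the stated property.
\end{proof}

We can now prove the characterisation.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Take $\psi$ and $g=g_{1/4}$ from the scalar case of Proposition~\ref{prop:universal}, and define
\begin{equation*}
\Omega_+=\{x\in\ker\psi;\ g(x)\ge1/4\},\qquad\Omega_-=\{x\in\ker\psi;\ g(x)\le-1/4\}.
\end{equation*}
Both sets are nonempty, as one sees by applying the proposition to $f=\pm1$.

(i)$\Rightarrow$(iv). Let $\Lambda=\norm{\NN_0}_\infty\in[1,\infty)$, and put $\NN_1=\NN_0/(4\Lambda)$ and $\theta=1-1/(4\Lambda)\ge3/4$. Let $f\in\Cub(\X)$ with $\norm f_\infty\le1$. Choose an affine $T_0:\X\to\ker\psi$ with $\norm{g\circ T_0-f}_\infty\le1/4$. If $f(x)\ge1/2$, then $T_0x\in\Omega_+$, so that
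$$1-\theta\le\NN_1(T_0x)\le\tfrac14\qquad\text{and}\qquad0\le f(x)-\NN_1(T_0x)\le\theta.$$
The case $f(x)\le-1/2$ is symmetric. If $\abs{f(x)}<1/2$, then $\abs{f(x)-\NN_1(T_0x)}\le3/4$. Thus $f=\NN_1\circ T_0+\theta f_1$, where $f_1\in\Cub(\X)$ and $\norm{f_1}_\infty\le1$. Repeating the step with $f_1$, and so on, gives $f=\sum_n\theta^n\NN_1\circ T_n$. Statement (iv) follows by scaling.

(iv)$\Rightarrow$(iii). Suppose $\NN_1$ has $M_0$ neurons, and keep the first $m=\lfloor M/M_0\rfloor$ terms of the series. The error is at most $\theta^m(1-\theta)^{-1}\norm{\NN_1}_\infty\norm f_\infty$.

(iii)$\Rightarrow$(ii). This holds because $\Cub(\X)$ is closed and contains $\mathfrak N(\sigma)$.

(ii)$\Rightarrow$(i). Choose $\NN\in\mathfrak N(\sigma)$ with $\norm{\NN-g}_\infty\le1/8$ and put $\NN_0=8\NN$.
\end{proof}

For the second theorem we must insert $g_\varepsilon$ into an arbitrary activation function. Keep $\psi$ as in Proposition~\ref{prop:universal}, fix $w\in\X$ with $\psi(w)=1$, and write
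$$Px=x-\psi(x)w,\qquad D_h\sigma(x)=\frac{\sigma(x+(1+h)w)-\sigma(x+w)}h,\quad h>0.$$
Observe that $\psi\circ D_h\sigma$ is a network with two neurons.

\begin{lemma}\label{lem:perturb}
Let $\sigma_0,\tau\in\Act(\X)$. There are $\sigma_h\in\Act(\X)$, $h>0$, such that $D_h\sigma_h=\tau$ on $\ker\psi$, $\sigma_h=\sigma_0$ outside $\{1<\psi<1+2h\}$, and $\sigma_h\to\sigma_0$ in $\Act(\X)$ as $h\downarrow0$. If $\sigma_0$ and $\tau$ are Lipschitz, so is $\sigma_h$. If $\sigma_0$ has the separating property, so does $\sigma_h$.
\end{lemma}
\begin{proof}
Let $\chi_h(t)=\max(0,1-\abs{t-1-h}/h)$ and
$$\sigma_h(x)=\sigma_0(x)+\chi_h(\psi(x))\big[\sigma_0(x-hw)-\sigma_0(x)+h\tau(Px)\big].$$
Both factors in the last term are bounded and uniformly continuous, and they are Lipschitz if $\sigma_0$ and $\tau$ are. The same then holds for $\sigma_h$. By uniform continuity of $\sigma_0$, the bracket tends to zero in $\Act(\X)$ as $h\downarrow0$. For $y\in\ker\psi$ we have
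$$\sigma_h(y+w)=\sigma_0(y+w),\qquad\sigma_h(y+(1+h)w)=\sigma_0(y+w)+h\tau(y),$$
so $D_h\sigma_h(y)=\tau(y)$. Finally, $\chi_h\circ\psi$ vanishes outside the slab. For every $x$ the point $\lambda x$ is outside the slab for all large $\lambda$, so $\sigma_h$ and $\sigma_0$ have the same limits along rays.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Apply Lemma~\ref{lem:perturb} with $\tau(x)=g(x)w$. The network $4\psi\circ D_h\sigma_h$ equals $4g$ on $\ker\psi$, so $\sigma_h$ satisfies condition (i) of Theorem~\ref{thm:char}. This proves (b), and with it the density in (a).

Suppose $\sigma$ satisfies (i) with $\NN_0=\sum_j\NN_{\ell_j,A_j,b_j}$. Replacing $\sigma$ by $\sigma'$ changes this network by at most $\sum_j\norm{\ell_j\circ(\sigma-\sigma')}_\infty$. This is less than $1/2$ for all $\sigma'$ in a neighbourhood of $\sigma$, and then twice the new network satisfies (i). This proves openness.

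For (c), let $\mathcal O_\varepsilon$ be the set of $\sigma\in\Act(\X)$ such that $\sup_{\ker\psi}\abs{\psi\circ D_h\sigma-g_\varepsilon}<\varepsilon$ for some $h>0$. It is a union of open sets, and it is dense by Lemma~\ref{lem:perturb} with $\tau(x)=g_\varepsilon(x)w$. If $\sigma\in\mathcal O_\varepsilon$, then by Proposition~\ref{prop:universal} every $f$ in the unit ball of $\Cub(\X)$ is within $2\varepsilon$ of a network $\psi\circ D_h\sigma\circ T$. By Baire's theorem, $\bigcap_n\mathcal O_{1/n}$ is the required dense $G_\delta$ set.
\end{proof}

\subsection{Examples of globally universal activation functions}
From now on, let $\zeta(t)=\min(1,\max(0,t))$.

\begin{example}\label{ex:basic}
The activation function $\sigma_0(x)=\zeta(\psi(x))w$ is of the kind considered in \cite{BDG}. It has the separating property with $u_+=w$ and $u_-=u_0=0$. Each of its networks depends on finitely many functionals, so it is not globally universal on an infinite dimensional Banach space. Now let $\X$ be admissible, let $\chi(t)=\max(0,1-\abs{t-2})$ and, for any $\eta\neq0$, put
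$$\sigma(x)=\big[\zeta(\psi(x))+\eta\,\chi(\psi(x))\,g(Px)\big]w.$$
This map is bounded and Lipschitz, has one dimensional range, and has the same limits along rays as $\sigma_0$. Since $\psi\circ D_1\sigma=\eta g$ on $\ker\psi$, it satisfies all the conditions of Theorem~\ref{thm:char}.
\end{example}

\begin{example}
On a Hilbert space, every bounded uniformly continuous function is a uniform limit of bounded functions with bounded Lipschitz gradient (Lasry and Lions \cite{LL}). In Example~\ref{ex:basic}, replace $g$ by such a function within distance $1/8$. Replace $\zeta$ by a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and $\chi$ by a smooth function supported in $[1,3]$ with $\chi(2)=1$. Condition (i) still holds, with $\NN_0=8\eta^{-1}\psi\circ D_1\sigma$. We obtain a globally universal activation function on $\ell^2$ that has the separating property and a bounded Lipschitz derivative.
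\end{example}

\section{Global approximation for general codomain}\label{sec:codomain}

For a Banach space $\Y$, the networks of \cite[Thm. 3.2]{BDG} are the finite sums $\sum_i\NN^i(x)v_i$ with $\NN^i\in\mathfrak N(\sigma)$ and $v_i\in\Y$. We can identify their global closure.

\begin{proposition}
Let $\sigma\in\Act(\X)$ be globally universal. A map $f:\X\to\Y$ is a uniform limit of such sums if and only if it is uniformly continuous and has relatively compact range.
\end{proposition}
\begin{proof}
The sums are uniformly continuous and have totally bounded range, and both properties pass to uniform limits. Conversely, let $v_1,\dots,v_m$ be an $\varepsilon$-net of $f(\X)$ and put $\varphi_i(x)=\max(0,2\varepsilon-\norm{f(x)-v_i})$. Since $\sum_j\varphi_j\ge\varepsilon$, the functions $f_i=\varphi_i/\sum_j\varphi_j$ belong to $\Cub(\X)$. Moreover $\norm{f-\sum_if_iv_i}_\infty\le2\varepsilon$. It remains to approximate each $f_i$.
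\end{proof}

On a Hilbert space, the restriction on the range disappears if the output layer keeps the whole vector $\sigma(Ax+b)$.

\begin{theorem}
Let $\X$ be a separable infinite dimensional Hilbert space. There is an open and dense set $\mathcal O\subset\Act(\X)$, containing Lipschitz maps with the separating property, such that the following holds for every $\sigma\in\mathcal O$. For every bounded uniformly continuous $f:\X\to\X$ and every $m\in\N$ there are $c_j\in\R$, $A_j\in\mathcal L(\X)$ and $b_j\in\X$ with
$$\sup_{x\in\X}\Big\lVert f(x)-\sum_{j=1}^{2m}c_j\,\sigma(A_jx+b_j)\Big\rVert\le2^{-m}\norm f_\infty.$$
\end{theorem}
\begin{proof}
Take $\psi$ and $\tau=g_{1/4}\in\Act(\X)$ from the Hilbert case of Proposition~\ref{prop:universal}. Let $\mathcal O$ be the set of $\sigma$ with $\sup_{\ker\psi}\norm{D_h\sigma-\tau}<1/4$ for some $h>0$. It is open, and it is dense by Lemma~\ref{lem:perturb}. That lemma, applied to $\sigma_0(x)=\zeta(\psi(x))w$, also gives Lipschitz members with the separating property.

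Fix $\sigma\in\mathcal O$ and a corresponding $h$. If $\norm f_\infty\le1$, Proposition~\ref{prop:universal} gives an affine $T$ with $f=D_h\sigma\circ T+\frac12f_1$ and $\norm{f_1}_\infty\le1$. The map $f_1$ is again uniformly continuous. Performing this step $m$ times proves the claim.
\end{proof}

Targets with values in another separable Hilbert space are covered by viewing that space as a closed subspace of $\X$ and composing the network with the orthogonal projection.

\section{Global approximation on other Fr\'echet spaces}\label{sec:spaces}

We first show that Theorem~\ref{thm:dense} does not extend to all separable Fr\'echet spaces, nor even to all separable Banach spaces.

\begin{proposition}\label{prop:nuclear}
No $\sigma\in\Act(\X)$ is globally universal in either of the following cases:
\begin{enumerate}
\item[(a)] $\X$ is nuclear, for instance finite dimensional or the Schwartz space;
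\item[(b)] $\X$ is an infinite dimensional Banach space and $\mathcal L(\X)$ is separable in the operator norm.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) A nuclear Fr\'echet space is separable and its bounded sets are relatively compact. We also use the entropy estimate of Mityagin \cite{Mityagin}, see Pietsch \cite[Ch. 9]{Pietsch}: for each continuous seminorm $q$ there are a neighbourhood $V$ of zero and $C>0$ such that, for $0<r\le1$, $V$ is covered by at most $\exp(Cr^{-1/2})$ sets of $q$-diameter at most $r$.

Suppose that $\sigma$ is globally universal. The closure $K$ of $\sigma(\X)$ is a compact metric space, so $C(K)$ is separable. Hence some countable set $L\subset\X'$ is dense in $\X'$ for uniform convergence on $K$. Let $\X_0\subset\X$ be countable and dense. As $\sigma$ is uniformly continuous, every network is a uniform limit of networks with all $\ell_j\in L$ and $b_j\in\X_0$.

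Fix $v\in\X$ and $\gamma\in\X'$ with $\gamma(v)=1$. For each $s\in\{-1,1\}^\N$, composing $\gamma$ with a piecewise linear function gives $f\in\Cub(\X)$ with $f(nv)=s_n$ for all $n$. Approximating $f$ and writing $a_j=A_jv$, we find $M$, $\ell_j\in L$, $b_j\in\X_0$ and $a_j\in\X$ such that
\begin{equation}\label{eq:signs}
\Big\lvert s_n-\sum_{j=1}^M\langle\ell_j,\sigma(na_j+b_j)\rangle\Big\rvert\le\frac14,\qquad n\in\N.
\end{equation}
Fix one of the countably many choices of $M$ and $(\ell_j,b_j)_{j\le M}$. Choose a continuous seminorm $q$ such that $\sum_j\langle\ell_j,\sigma(u_j)\rangle$ changes by at most $1$ when each $u_j$ moves by at most $1$ in $q$. Take $V$ and $C$ as above. For $k\in\N$, let $\Sigma_k$ be the set of $s$ that satisfy \eqref{eq:signs} for some $a_1,\dots,a_M\in kV$.

Given $N\in\N$, cover $kV$ by at most $\exp(C\sqrt{kN})$ sets of $q$-diameter at most $1/N$. Suppose that $s,s'\in\Sigma_k$ and that, for each $j$, the corresponding vectors $a_j,a_j'$ lie in a common set of the cover. Then $\abs{s_n-s_n'}\le3/2$, and so $s_n=s_n'$, for all $n\le N$. Thus the outer measure of $\Sigma_k$ for the fair coin measure is at most $2^{-N}\exp(CM\sqrt{kN})$. Letting $N\to\infty$ shows that $\Sigma_k$ is a null set. We have covered $\{-1,1\}^\N$ by countably many null sets, a contradiction.

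(b) Rank one operators show that $\X$ and $\X'$ are separable. The restriction of $\NN_{\ell,A,b}$ to the unit ball depends continuously, in the supremum norm, on $(\ell,A,b)$. Hence the restrictions of the networks form a separable space. The restrictions of $\Cub(\X)$ do not: the ball contains an infinite sequence with mutual distances at least $1/2$, and every choice of signs on it extends to a bounded Lipschitz function.
\end{proof}

Case (b) occurs. Argyros and Haydon \cite{AH} constructed a space with dual isomorphic to $\ell^1$ on which every operator is a compact perturbation of a multiple of the identity. Its compact operators form a separable space, since $\ell^1$ is separable and has the approximation property. De Feo \cite{deFeo} uses separability of the parameters as an obstruction in a related problem, the approximation of derivatives.

Both obstructions disappear in infinite dimensions if $\sigma$ is only required to be continuous.

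\begin{theorem}
Let $\X$ be any separable infinite dimensional Fr\'echet space. There is a continuous $\sigma:\X\to\X$ such that every $f\in\Cub(\X)$ is a uniform limit on $\X$ of single neurons. If $\X$ is isomorphic to a proper closed subspace of itself, as the Schwartz space is, then $\sigma$ can be chosen with von Neumann-bounded range and with the separating property.
\end{theorem}
\begin{proof}
It suffices to approximate $f$ with $\norm f_\infty\le1$. We begin with the second assertion. Choose $\psi\in\X'$, $w\in\X$ with $\psi(w)=1$, and an embedding $\iota:\X\to\ker\psi$. Let $\mathcal F_n$ be the set of $F:\X\to[-1,1]$ with $\abs{F(x)-F(y)}\le np_n(x-y)$. The functions $x\mapsto\inf_y[f(y)+np_n(x-y)]$ belong to $\mathcal F_n$ and converge uniformly to $f$.

With the topology of pointwise convergence, $\mathcal F_n$ is compact and metrizable, and evaluation on $\mathcal F_n\times\X$ is continuous. Take a Cantor set $\Delta_n\subset[-2n-1,-2n]$ and a continuous surjection $t\mapsto F_t$ of $\Delta_n$ onto $\mathcal F_n$. The formula
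$$H(\iota x+tw)=F_t(x),\qquad x\in\X,\ t\in\textstyle\bigcup_n\Delta_n,$$
defines a continuous function on a closed subset of $\X$. Extend it to a continuous $H:\X\to[-1,1]$ by Tietze's theorem, and put
$$\sigma(x)=\Big[\zeta(\psi(x))+\frac{\psi(x)}{1+\psi(x)^2}H(x)\Big]w.$$
This map is bounded and has the separating property with $u_+=w$ and $u_-=u_0=0$. Each $F_t(x)=(t+t^{-1})\langle\psi,\sigma(\iota x+tw)\rangle$ is a neuron, which proves the second assertion.

For general $\X$, separability and paracompactness give, for each $n$, points $x_{n,k}$ and a locally finite partition of unity $(\varphi_{n,k})_{k\in\N}$ such that $\varphi_{n,k}(x)=0$ unless $p_n(x-x_{n,k})<1/n$. Let $\X_n'$ be the space of functionals dominated by a multiple of $p_n$. We distinguish three cases.

{\em Case 1: $\X$ is a Banach space.} Let $p_1$ be its norm. Choose a biorthogonal sequence $(e_k,e_k^*)$ scaled so that $\norm{e_k^*}\le2^{-k}$, and put $\sigma=\sum_k\varphi_{1,k}e_k$. With $\ell_n=\sum_kf(x_{1,k}/n)e_k^*$, the neurons
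$$\langle\ell_n,\sigma(nx)\rangle=\sum_kf(x_{1,k}/n)\varphi_{1,k}(nx)$$
converge uniformly to $f$.

{\em Case 2: some $\X_n'$ has finite codimension in every $\X_m'$, $m>n$.} Then $\X_n'$ has an algebraic complement in $\X'$ with an at most countable basis $(\gamma_i)_{i\in I}$. Let $\X_n$ be the completion of $\X/\ker p_n$ in the norm $p_n$. The map $x\mapsto([x],(\gamma_i(x))_i)$ from $\X$ to $\X_n\times\R^I$ has bijective adjoint. It is therefore an isomorphism, by the closed range theorem for Fr\'echet spaces (Meise and Vogt \cite[Ch. 26]{MV}). If $I$ is finite, Case 1 applies. Otherwise $\X$ is isomorphic to a closed hyperplane of itself, and the second assertion applies.

{\em Case 3: there is no such $n$.} After passing to a subsequence of the seminorms at the outset, we may assume that $\X_n'$ has infinite codimension in $\X_{n+1}'$ for every $n$. We construct a biorthogonal system $(e_{n,k},e_{n,k}^*)$ with
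$$\lvert e_{n,k}^*\rvert\le2^{-k}p_{n+1},\qquad p_n(e_{n,k})\le2^{-n},$$
by induction along an enumeration of $\N^2$. At the step $(n,k)$, let $E$ be the span of the finitely many functionals already chosen. There is a functional in $\X_{n+1}'\setminus(\X_n'+E)$ that vanishes at the vectors already chosen. A small nonzero multiple of it serves as $e_{n,k}^*$. By the Hahn--Banach theorem, it is not dominated by a multiple of $p_n$ on the common kernel of $E$. So this kernel contains a vector $e_{n,k}$ with $e_{n,k}^*(e_{n,k})=1$ and $p_n(e_{n,k})\le2^{-n}$.

The maps $\sigma_n=\sum_k\varphi_{n,k}e_{n,k}$ are continuous and satisfy $p_n(\sigma_n(x))\le2^{-n}$. Hence $\sigma=\sum_n\sigma_n$ is continuous. With $\ell_n=\sum_kf(x_{n,k})e_{n,k}^*\in\X'$, the neurons $\ell_n\circ\sigma=\sum_kf(x_{n,k})\varphi_{n,k}$ converge uniformly to $f$.
\end{proof}

\section{Multi-layer networks and bounded continuous functions}\label{sec:deep}

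Following \cite[Sec. 5]{BDG}, let $\mathfrak N_n(\sigma)$ be the span of the functions $\ell\circ\sigma\circ T_1\circ\dots\circ\sigma\circ T_n$, where $\ell\in\X'$ and the $T_i:\X\to\X$ are affine. Global universality passes to every fixed depth.

\begin{proposition}
If $\sigma\in\Act(\X)$ is globally universal, then the uniform closure of $\mathfrak N_n(\sigma)$ is $\Cub(\X)$ for every $n\in\N$.
\end{proposition}
\begin{proof}
Clearly $\mathfrak N_n(\sigma)\subset\Cub(\X)$. Assume the claim for $n$. Any $\ell\in\X'$ is bounded on $\sigma(\X)$, so a truncation $\tilde\ell\in\Cub(\X)$ agrees with $\ell$ there. If $\NN_i\in\mathfrak N_n(\sigma)$ converge uniformly to $\tilde\ell$ and $T$ is affine, then $\NN_i\circ\sigma\circ T\in\mathfrak N_{n+1}(\sigma)$ converge uniformly to $\ell\circ\sigma\circ T$. So the closure of $\mathfrak N_{n+1}(\sigma)$ contains $\mathfrak N(\sigma)$.
\end{proof}

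Depth does not allow one to reach all of $C_b(\X)$, even if the layers are fully connected. Let $\sigma^{(m)}:\X^m\to\X^m$ apply $\sigma$ to each component. Let $\mathfrak N_\infty(\sigma)$ consist of all functions
$$S_n\circ\sigma^{(m_n)}\circ S_{n-1}\circ\dots\circ S_1\circ\sigma^{(m_1)}\circ S_0:\X\to\R,$$
with arbitrary $n,m_1,\dots,m_n\in\N$ and affine maps $S_i$ between the appropriate spaces. This class contains every $\mathfrak N_n(\sigma)$.

\begin{theorem}\label{thm:Cb}
Let $\X\ne\{0\}$ be any Fr\'echet space, separable or not, and let $\sigma:\X\to\X$ be continuous. There is a continuous $f:\X\to[-1,1]$ such that
$$\sup_{x\in\X}\abs{f(x)-\NN(x)}\ge1\qquad\text{for every }\NN\in\mathfrak N_\infty(\sigma).$$
\end{theorem}

Thus no network approximates $f$ better than the zero function does. The plan is to find one family of well separated open sets such that each network is almost constant on some member, and to let $f$ oscillate on all members.

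A {\em cell family} in an open set $U\subset\X$ is a family of nonempty open subsets of $U$, called cells, such that every point of $\X$ has a neighbourhood meeting at most one of them. Distinct cells have disjoint closures. Replacing each cell by a cell family inside it gives a cell family again. Let $\mathfrak m$ be the least cardinality of a dense subset of $\X$.

\begin{lemma}\label{lem:cells}
If $\dim\X=\infty$, every nonempty open set $U\subset\X$ contains a cell family of cardinality $\mathfrak m$.
\end{lemma}
\begin{proof}
Call $S\subset\X$ separated if, for some continuous seminorm $q'$, distinct points of $S$ have $q'$-distance at least $1$. Suppose that a continuous seminorm $q$ is bounded on such a set $S$. Then every open $q$-ball contains a cell family of cardinality $\abs S$ that consists of open balls of one continuous seminorm. To see this, dilate and translate $S$ into the concentric ball of half the radius, and surround its points by $(q+q')$-balls of a common small radius.

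The set $U$ contains an open $p_i$-ball for some $i$. Since $\dim\X=\infty$, the set $\{p_i<1\}$ is not precompact, so it contains an infinite separated set. Hence $U$ contains a cell family $(U_{k,j})_{k,j\in\N}$ of open $q$-balls, for some continuous seminorm $q$. Let $S_k\subset\X$ be maximal such that $p_k(s-s')\ge1/k$ for distinct $s,s'\in S_k$. The union of the $S_k$ is dense, so it has at least $\mathfrak m$ elements. Place in $U_{k,j}$ a cell family with the cardinality of $\{s\in S_k;\ q(s)\le j\}$. Together these form a cell family with at least $\mathfrak m$ cells.
\end{proof}

Call a class $\mathcal F$ of maps from $\X$ into a metric space {\em tame} if every nonempty open set $U$ contains a cell family $\mathcal D(U)$ such that
\begin{equation}\label{eq:tame}
\inf_{D\in\mathcal D(U)}\diam\Phi(D)=0\qquad\text{for every }\Phi\in\mathcal F.
\end{equation}

\begin{lemma}\label{lem:tame}
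Let $\dim\X=\infty$, let $E,E'$ be metric spaces, and let $\mathcal F$ be a tame class of maps into $E$.
\begin{enumerate}
\item[(a)] The identity of $\X$ forms a tame class. A countable union of tame classes of maps into $E$ is tame.
\item[(b)] The class of all $S\circ\Phi$, with $\Phi\in\mathcal F$ and $S:E\to E'$ uniformly continuous, is tame.
\item[(c)] Suppose that $E$ is complete and has a dense subset $Q$ with $\abs Q\le\mathfrak m$. For each fixed continuous $\rho:E\to E'$, the class $\{\rho\circ\Phi;\ \Phi\in\mathcal F\}$ is tame.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take a cell family $(U_n)_{n\in\N}$ in $U$. For the identity, shrink $U_n$ to diameter at most $1/n$. For a countable union, use $U_n$ for the $n$th class. Statement (b) is immediate from \eqref{eq:tame}.

For (c), the same device reduces the task to the following. Given $U$ and $\eta>0$, find a cell family in $U$ such that each $\Phi\in\mathcal F$ satisfies $\diam\rho(\Phi(V))\le\eta$ for some cell $V$. Write $B(a,r)$ for the open balls of $E$.

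To {\em split} a nonempty open set $V$ with labels $Q'\subset Q$ means to choose, inside each member of $\mathcal D(V)$, a cell family indexed by $Q'$. This is possible by Lemma~\ref{lem:cells}. The resulting labelled cells are the {\em children} of $V$, and they form a cell family in $V$. Split $U$ with labels $Q$ to obtain generation $1$. A cell of generation $n$ with label $a$ is called {\em terminal} if
$$\diam\rho\big(B(a,2^{-n})\big)\le\eta.$$
Otherwise we split it with labels $Q\cap B(a,2^{-n+1})$, and its children belong to generation $n+1$.

There is no infinite line of descent. Indeed, its labels $a_n$ would form a Cauchy sequence, the balls $B(a_n,2^{-n})$ would shrink to its limit, and continuity of $\rho$ at the limit would make one of the cells terminal.

The terminal cells form a cell family. To prove this, fix $x\in\X$. The cells whose closure contains $x$ form a line of descent, which is finite. Denote it by $V_1,\dots,V_m$, where $m\ge0$, and put $V_0=U$. For each $i\le m$, choose a neighbourhood of $x$ that meets no child of $V_i$ other than $V_{i+1}$, and no child at all if $i=m$. The intersection of these neighbourhoods meets no terminal cell, except possibly $V_m$.

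Now fix $\Phi\in\mathcal F$. Call a cell $V$ of generation $n$ with label $a$ {\em good} if $\Phi(V)\subset B(a,2^{-n})$. Suppose $V$ is good and not terminal. Choose $D\in\mathcal D(V)$ with $\diam\Phi(D)<2^{-n-2}$, and $a'\in Q$ at distance less than $2^{-n-2}$ from a point of $\Phi(D)$. Then
$$a'\in B(a,2^{-n+1})\qquad\text{and}\qquad\Phi(D)\subset B(a',2^{-n-1}).$$
So the child of $V$ inside $D$ with label $a'$ is good. The same choice with $V=U$ and $n=0$, where all labels are allowed, gives a good cell of generation $1$. Since there is no infinite line of descent, we reach a good terminal cell $V$. It satisfies $\diam\rho(\Phi(V))\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Cb}]
We claim that there is a cell family $\mathcal D$ in $\X$ with $\inf_{D\in\mathcal D}\diam\NN(D)=0$ for every $\NN\in\mathfrak N_\infty(\sigma)$.

Let $\dim\X=\infty$. Affine maps are uniformly continuous, and $\X^m$ is complete and has a dense subset of cardinality $\mathfrak m$. Starting from the identity and applying parts (b) and (c) of Lemma~\ref{lem:tame} alternately, we see that the networks with given $n,m_1,\dots,m_n$ form a tame class. By part (a), $\mathfrak N_\infty(\sigma)$ is tame, and the claim follows.

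Let $\dim\X<\infty$, and fix a norm and a unit vector $v$. Let $\mathcal F_k$ be the class of networks whose depth, widths and parameter norms are at most $k$. Its parameters range over finitely many compact sets, so $\mathcal F_k$ is equicontinuous at each point. Choose an open ball $D_k$ about $kv$, of radius at most $1/4$, with $\diam\NN(D_k)\le1/k$ for all $\NN\in\mathcal F_k$. The classes $\mathcal F_k$ increase to $\mathfrak N_\infty(\sigma)$, so $\mathcal D=(D_k)_{k\in\N}$ has the claimed property.

For each $D\in\mathcal D$, choose a continuous $f_D:\X\to[-1,1]$ that vanishes outside $D$ and takes both values $1$ and $-1$. As $\mathcal D$ is a cell family, $f=\sum_Df_D$ is continuous with values in $[-1,1]$. For every network $\NN$ and every $D\in\mathcal D$,
$$2=\diam f(D)\le2\norm{f-\NN}_\infty+\diam\NN(D).$$
Taking the infimum over $D$ completes the proof.
\end{proof}

We end by returning to \cite[Remark 2.2]{BDG}, which asks for conditions that make a bounded continuous $\sigma$ discriminatory for the regular finitely additive measures, the dual of $C_b(\X)$. By Theorem~\ref{thm:Cb} and the Hahn--Banach theorem, some nonzero measure of this kind always annihilates every neuron, so no such $\sigma$ exists. With $\Cub(\X)$ in place of $C_b(\X)$, for admissible $\X$ and $\sigma\in\Act(\X)$, condition (i) of Theorem~\ref{thm:char} is necessary and sufficient.

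\begin{thebibliography}{99}

\bibitem{AH} S.~A. Argyros and R.~G. Haydon. A hereditarily indecomposable $\mathcal L_\infty$-space that solves the scalar-plus-compact problem. {\em Acta Math.}, 206:1--54, 2011.

\bibitem{BDG} F.~E. Benth, N.~Detering, and L.~Galimberti. Neural networks in Fr\'echet spaces. {\em Ann. Math. Artif. Intell.}, 91:75--103, 2023. Numbering refers to arXiv:2109.13512.

\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss. {\em Geometric Nonlinear Functional Analysis, Vol. 1}. American Mathematical Society, 2000.

\bibitem{CST} C.~Cuchiero, P.~Schmocker, and J.~Teichmann. Global universal approximation of functional input maps on weighted spaces. arXiv:2306.03303, 2023.

\bibitem{Cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. {\em Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem{deFeo} F.~de Feo. Universal approximation of nonlinear operators and their derivatives. arXiv:2605.15285, 2026.

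\bibitem{Gal1} L.~Galimberti. Neural networks in non-metric spaces. arXiv:2406.09310, 2024.

\bibitem{Gal2} L.~Galimberti. $L^p$ approximation results for infinite dimensional neural networks. arXiv:2608.08230, 2026.

\bibitem{Ismailov} V.~Ismailov. Universality of shallow and deep neural networks on non-Euclidean spaces. arXiv:2602.23381, 2026.

\bibitem{Kechris} A.~S. Kechris. {\em Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. {\em Israel J. Math.}, 55:257--266, 1986.

\bibitem{Leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. {\em Neural Networks}, 6:861--867, 1993.

\bibitem{MP} V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. {\em Neurocomputing}, 25:81--91, 1999.

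\bibitem{MV} R.~Meise and D.~Vogt. {\em Introduction to Functional Analysis}. Oxford University Press, 1997.

\bibitem{Mityagin} B.~S. Mityagin. Approximate dimension and bases in nuclear spaces. {\em Russian Math. Surveys}, 16(4):59--127, 1961.

\bibitem{Pietsch} A.~Pietsch. {\em Nuclear Locally Convex Spaces}. Springer, 1972.

\bibitem{Schechtman} G.~Schechtman. On Pe{\l}czy\'nski's paper ``Universal bases''. {\em Israel J. Math.}, 22:181--184, 1975.

\bibitem{ST} P.~Schmocker and J.~Teichmann. Weighted universal approximation of differentiable maps on infinite-dimensional manifolds. arXiv:2606.09820, 2026.

\bibitem{SWZ} C.~Schwab, J.~Westermann, and J.~Zech. Operator surrogates. arXiv:2610.18210, 2026.

\bibitem{Sonoda} S.~Sonoda, L.~Galimberti, Y.~Xu, I.~Ishikawa, and M.~Ikeda. Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293, 2026.

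\bibitem{vN} T.~D.~H. van Nuland. Noncompact uniform universal approximation. {\em Neural Networks}, 173:106181, 2024.

\end{thebibliography}
\end{document}
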